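# A Sound and Complete Separation Criterion for Independence in Coherent Conditional Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cs-independence, the notion of independence designed for coherent conditional probabilities, is asymmetric, and it is read from directed acyclic graphs by Vantaggi's L-separation. We show that this criterion is incomplete: a path on six vertices is a perfect map of no coherent conditional probability.

We then find the exact criterion. For logically independent variables with unrestricted finite ranges, a statement holds whenever a given graph is an I-map if and only if it passes a polynomial-time test, called cs-separation. Moreover, every directed acyclic graph admits a conditional probability whose independences are exactly the cs-separations. This second result extends to graphs with logical constraints, where deciding which statements an I-map forces is NP-hard.

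**Keywords**

coherent conditional probability, cs-independence, L-separation, completeness, perfect map

## 1 Introduction

The use of a separation criterion rests on two facts: the statements it displays hold, and no further statement is forced by the graph. For ordinary probability and d-separation [15], the second fact was proved by Geiger and Pearl [7] and strengthened by Meek [12]. Every directed acyclic graph is a perfect map of some distribution. Studený and Bouckaert [16] obtained the same for chain graphs.

When conditioning on events of probability zero is allowed, the classical definition of independence has to be changed. The cs-independence of Coletti and Scozzafava [1, 2], extended to conditional statements by Vantaggi [17], does so by a condition on zero-layers. Since it is not symmetric, Vantaggi introduced L-separation to describe it [18]. In [19] she studied I-maps for this criterion and exhibited a cs-independence model that no graph describes completely.

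Essentially the same criterion is used for epistemic irrelevance by Moral [13] and by De Bock and de Cooman [5], who prove it sound for their credal networks. Cozman and Seidenfeld [4] and Cozman [3] studied graphoid properties and networks for full conditional probabilities. We know of no analogue of the Geiger–Pearl theorem for cs-independence.

In this paper we show that the expected analogue is false, and we prove the correct one. Cs-independence obeys a rule that L-separation violates (Example 1), so some graphs describe a model that no conditional probability induces. In Section 4 we define cs-separation. Theorem 1 states that, for logically independent finite variables, it gives exactly the statements forced by an I-map, and that every graph is a perfect map for it. The ranges of the variables are not fixed in advance. The proof occupies Sections 5 and 6.

Section 7 deals with logical constraints. Section 8 shows that the gap is caused by the zero-layer condition: without it, L-separation is complete.

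## 2 Cs-independence for finite random variables

Let $V$ be a finite set, and let each $X_v$, $v\in V$, have a finite range with at least two values. Except in Section 7 the variables are *logically independent*, so the set $\Omega$ of possible configurations is the product of the ranges. We write $x_K$ also for the event $X_K=x_K$.

A *conditional probability* [6] assigns to each nonempty $F\subseteq\Omega$ a probability $P(\cdot|F)$ concentrated on $F$, with $P(EE'|F)=P(E|F)P(E'|EF)$ whenever $EF\ne\emptyset$. Coherent assessments are the restrictions of such functions, so we may assume that $P$ is defined everywhere.

A class *agreeing* with an assessment is a sequence of probabilities $P_0,\dots,P_k$, whose supports partition the atoms, such that each assessed $P(E|F)$ equals $P_\alpha(EF)/P_\alpha(F)$ for the first $\alpha$ with $P_\alpha(F)>0$. This index is the *zero-layer* $\circ(F)$, and $\circ(E|F)=\circ(EF)-\circ(F)$.

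Agreeing classes exist [2]. Hence every conditional probability has the form

$$P(E|F)=\frac{h(E\cap\min F)}{h(\min F)}.\tag{1}$$

Here $h$ is a strictly positive *weight* on $\Omega$, extended additively, and $\min F$ is the set of points of $F$ that minimize a real *cost* $\kappa$. Conversely, any cost and any positive weight define a conditional probability by (1).

**Definition 1** [1, 17] *An event $E$ is cs-independent of $F$ given $C$ if*

*(i) $P(E|FC)=P(E|F^cC)$;*

*(ii) $\circ(E|FC)=\circ(E|F^cC)$ and $\circ(E^c|FC)=\circ(E^c|F^cC)$ in some class agreeing with the restriction of $P$ to these four conditional events and the four obtained by exchanging $E$ and $F$.*

*For disjoint $I,J,K\subseteq V$ with $I,J$ nonempty, $X_I\perp_{cs}X_J\,|\,X_K$ means that every $x_I$ is cs-independent of every $x_J$ given every $x_K$. The set of these triples $(I,J|K)$ is denoted by $\mathcal M_P$.*

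Say that two probability values have the same *type* if both are $0$, both are $1$, or both lie in $(0,1)$. We use the following known characterization [17], [19, Theorem 2]. Suppose that $E,F$ are logically independent given $C$, and that (i) holds with common value $p$. Then (ii) holds exactly in these cases:

- $0<p<1$;
- $p=0$, and $P(F|EC)$ has the type of $P(F|C)$;
- $p=1$, and $P(F|E^cC)$ has the type of $P(F|C)$.

**Lemma 1** *$X_I\perp_{cs}X_J\,|\,X_K$ holds if and only if, for all $x$,*

$$P(X_I|x_J,x_K)=P(X_I|x_K),\tag{C1}$$
$$\operatorname{supp}P(X_J|x_I,x_K)=\operatorname{supp}P(X_J|x_K).\tag{C2}$$

*Proof:* Conditioning on a disjoint union gives a mixture of the conditional probabilities given its parts. Hence (i), for all values, is equivalent to (C1).

Assume (C1), and let $p=P(x_I|x_K)$. If $p>0$, Bayes' rule gives $P(X_J|x_I,x_K)=P(X_J|x_K)$. If $p=0$, equality of types for all $x_J$ is equality of the supports. If $p=1$, the required equality of types follows from (C2) by mixing over the other values of $X_I$. □

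By the same remark on mixtures, (C1) says only that its left side does not vary with $x_J$, and (C2) that its left side does not vary with $x_I$. Each condition survives when $I$ and $J$ are replaced by subsets.

**Observation 1** Given $P'$ and $P''$ for vectors $X'$ and $X''$, the cost $\kappa'+\kappa''$ and the weight $h'h''$ define a *product* $P$ for the variables $X_v=(X'_v,X''_v)$. Each $P(X_I|x_K)$ is the product of the two corresponding distributions. So each of (C1), (C2) holds for $P$ if and only if it holds for both factors, and $\mathcal M_P=\mathcal M_{P'}\cap\mathcal M_{P''}$. This is the device used in [7].

**Proposition 1** *If*
$$X_I\perp_{cs}X_J\,|\,X_{K\cup S},\qquad X_K\perp_{cs}X_I\,|\,X_S,\qquad X_J\perp_{cs}X_K\,|\,X_S,$$
*then $X_I\perp_{cs}X_J\,|\,X_S$.*

*Proof:* Fix $x_S$, omit it from the notation, and let $O=\operatorname{supp}P(X_K)$. The second premise gives $P(X_K|x_I)=P(X_K)$, hence $P(X_I|x_K)=P(X_I)$ for $x_K\in O$. The third gives $\operatorname{supp}P(X_K|x_J)=O$. By the first,

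$$P(X_I|x_J)=\sum_{x_K\in O}P(x_K|x_J)P(X_I|x_K)=P(X_I),$$
$$\operatorname{supp}P(X_J|x_I)=\bigcup_{x_K\in O}\operatorname{supp}P(X_J|x_K)=\operatorname{supp}P(X_J).\qquad\square$$

## 3 Graphs and L-separation

Let $G$ be a directed acyclic graph on $V$. We write $pa$, $ch$, $an$, $ds$ for the parents, children, ancestors and descendants of a vertex, and take unions for sets of vertices. A vertex counts among its own ancestors and descendants. The *family* of $v$ is $fa(v)=\{v\}\cup pa(v)$. A set $A$ is *ancestral* if $an(A)=A$.

A step of a walk is *forward* if it follows an arrow, and *backward* otherwise. A *collider* is a vertex entered by a forward step and left by a backward one.

**Definition 2** [18, 19] *A path is blocked by $K$ if it enters an interior vertex belonging to $K$ by a backward step, or has a collider with no descendant in $K$. The triple $(I,J|K)$ is L-separated if every path from $I$ to $J$ is blocked by $K$. The graph is an I-map for $P$ if all L-separated triples belong to $\mathcal M_P$.*

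Unlike in d-separation, a vertex of $K$ crossed by two forward steps does not block.

For an ancestral set $A$ and $Y\subseteq A$, put

$$N_A(Y)=fa(ds(Y)\cap A),\qquad A[Y]=an\big(Y\cup(ch(Y)\cap A)\big),\qquad H_A(Y)=N_{A[Y]}(Y).$$

All three sets increase with $A$ and with $Y$. The family of $c\in A$ meets $Y$ exactly when $c\in Y\cup ch(Y)$, and such a family is contained in $H_A(Y)$. Moreover, for $v\in A$,

$$N_A(v)\cap Y\ne\emptyset\iff v\in A[Y],\qquad\text{and}\qquad Y\subseteq H_A(Y)\subseteq N_A(Y)\cap A[Y].\tag{2}$$

The next lemma is close to the description by closed sets in [5].

**Lemma 2** *Let $A=an(I\cup J\cup K)$. The triple $(I,J|K)$ is L-separated if and only if there is a set $Y$ with $I\subseteq Y\subseteq A\setminus(J\cup K)$ and $N_A(Y)\subseteq Y\cup K$.*

*Proof:* Call a walk inside $A$ *admissible* if no backward step ends in $K$. An unblocked path from $I$ to $J$ lies in $A$, because each of its vertices is an ancestor of an endpoint or of a collider. So it is admissible.

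Suppose $Y$ exists. An admissible walk from $I$ stays in $ds(Y)\cap A$, since each backward step ends in $N_A(Y)\setminus K\subseteq Y$. As $ds(Y)\cap A\subseteq Y\cup K$, the walk does not reach $J$.

Conversely, let $Y$ consist of the vertices outside $K$ reached from $I$ by admissible walks. Then $N_A(Y)\subseteq Y\cup K$. Suppose $Y$ meets $J$. Among the admissible walks from $I$ to $J$ with fewest colliders, take a shortest one. It is a path, since deleting a closed portion does not increase the number of colliders.

If one of its colliders $c$ had no descendant in $K$, a directed path avoiding $K$ would lead from $c$ to $I$ or to $J$. Using it in place of the part before $c$, or after $c$, would give an admissible walk with fewer colliders. So the path is unblocked. □

**Lemma 3** *$G$ is an I-map for $P$ if and only if, for every ancestral $A$ and every $Y\subseteq A$:*

*(M1) $P(X_Y|x_{A\setminus Y})$ depends only on the coordinates of $x$ in $N_A(Y)\setminus Y$;*

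*(M2) its support depends only on the coordinates of $x$ in $H_A(Y)\setminus Y$.*

*Condition (M1) alone is equivalent to (C1) for all L-separated triples.*

*Proof:* By Lemma 2, $(Y,A\setminus N_A(Y)\,|\,N_A(Y)\setminus Y)$ is L-separated, and (C1) for this triple is (M1). By (2) and Lemma 2, $(A\setminus A[Y],Y\,|\,A[Y]\setminus Y)$ is also L-separated. Its condition (C2) says that the support in (M2) equals that of $P(X_Y|x_{A[Y]\setminus Y})$. Now (M1) in $A[Y]$ gives (M2). When the first or second set of one of these triples is empty, the corresponding assertion is trivial.

Conversely, let $(I,J|K)$ be L-separated. Take $A,Y$ as in Lemma 2, and put $Z=A\setminus(Y\cup K)\supseteq J$. Then (M1) gives (C1) for $(Y,Z|K)$. By (2), $Y$ misses $A[Z]$ and hence $H_A(Z)$, so (M2) gives (C2). Finally, pass to the subsets $I$ and $J$. □

## 4 A complete separation criterion

**Example 1.** Consider the graph

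$$1\to2\to3\leftarrow4\to5\to6$$

and $S=\{2,3,5\}$. The triples $(1,6\,|\,S\cup\{4\})$, $(4,1|S)$ and $(6,4|S)$ are L-separated: their paths are blocked at $4$, $2$ and $5$, respectively. By Proposition 1, every $P$ having this graph as an I-map satisfies $X_1\perp_{cs}X_6\,|\,X_S$. Yet the path from $1$ to $6$ is not blocked by $S$.

So no conditional probability induces the L-separation model of this graph. Since L-separation has the asymmetric graphoid properties [19, Theorem 3], Proposition 1 cannot be derived from them.

To describe all the missing statements, fix a triple $(U,W|S)$ and put $A=an(W\cup S)$. Let $U_A$ be the set of vertices of $A$ from which a directed path, possibly of length zero, leads to $U$ without meeting $A$ again. For $B,B'\subseteq A\setminus S$ write

- $B\leadsto B'$ if $N_A(B)$ meets $B'$;
- $B\rightleftharpoons B'$ if $B\leadsto B'$ and $B'\leadsto B$;
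- $B\Rightarrow B'$ if $H_A(B)$ meets $B'$.

By (2), $B\Rightarrow B'$ implies $B\rightleftharpoons B'$.

Start from the partition of $A\setminus S$ into singletons, and keep merging two blocks with $B\Rightarrow B'\Rightarrow B$ until no such pair is left. The final blocks are the *cells*. The order of the merges is immaterial: by monotonicity, every merge stays inside a block of any partition having no such pair.

**Definition 3** *The triple $(U,W|S)$ is cs-connected if there are cells $B_0,\dots,B_n$ and an index $0\le m\le n$ such that $B_0$ meets $U_A$, $B_n$ meets $W$, and*

$$B_0\rightleftharpoons\cdots\rightleftharpoons B_{m-1}\leadsto B_m\Rightarrow\cdots\Rightarrow B_n.\tag{3}$$

*For $m=0$ only the links $\Rightarrow$ occur. Otherwise the triple is cs-separated.*

Informally, $B\leadsto B'$ allows $B'$ to change the probabilities of $B$, and $B\Rightarrow B'$ allows it to change which of them vanish. Among values of positive probability dependence is symmetric, so it needs links in both directions. A one-way link can act only through a null value, and that value must be observed or forced by the observation of $W$.

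**Theorem 1** *Let $G$ be a directed acyclic graph, and consider logically independent finite variables.*

*(a) If $G$ is an I-map for $P$, every cs-separated triple belongs to $\mathcal M_P$.*

*(b) There are finite ranges and a conditional probability $P$, having $G$ as an I-map, such that $\mathcal M_P$ is exactly the set of cs-separated triples.*

Thus the cs-separated triples are precisely those forced by $G$, and they include the L-separated ones. The L-separation model of $G$ is induced by some $P$ if and only if the two criteria agree on $G$. Testing a triple takes at most $|V|$ merges followed by reachability searches, hence polynomial time.

**Example 1 (continued)** – For $(1,6|S)$ we have $A=V$, and the cells are $\{1\},\{4\},\{6\}$. The only links between distinct cells are the one-way links $\{1\}\leadsto\{4\}\leadsto\{6\}$. A chain (3) cannot use both, so the triple is cs-separated.

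## 5 Soundness

We first need a lemma on supports. It is a version, allowing ties and arbitrary ranges, of the familiar fact that unimodality on a cube can be checked on its two-dimensional faces (compare [10]).

**Lemma 4** *Let $\kappa$ be a real function on a finite product $Z_1\times\dots\times Z_k$. Let $M_i(z)$ be the set of values of coordinate $i$ that minimize $\kappa$ when the other coordinates are those of $z$. Suppose that, for all $i\ne j$, either $M_i$ does not depend on $z_j$ or $M_j$ does not depend on $z_i$. Then the set $O$ of global minimizers equals $\{z: z_i\in M_i(z)\text{ for all }i\}$, and it is a Cartesian product.*

*Proof:* Choose a linear order on each $Z_i$. Let *move $i$* replace $z_i$ by the first element of $M_i(z)$. A move that changes $z$ either lowers $\kappa$, or keeps $\kappa$ and lowers the sum of the positions of the coordinates. So every sequence of such moves terminates.

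If $M_i$ does not depend on $z_j$, the sequences of moves $(i,j)$ and $(j,i,j)$ have the same result. Thus any two moves from one point can be continued to a common point. By Newman's lemma [14], termination and this property imply that each point leads to a unique terminal point. Two points differing only in coordinate $i$ have the same image under move $i$, so the terminal point is the same for all points.

Let $z_i\in M_i(z)$ for all $i$, and choose orders beginning with the coordinates of $z$. Then $z$ is terminal, so it is reached from every point without increasing $\kappa$. This proves the description of $O$. It also shows that $O$ is connected by changes of single coordinates.

Let $z,z'\in O$ differ only in coordinate $i$, and let $j\neq i$. We claim that $M_j(z)=M_j(z')$. This is clear if $M_j$ does not depend on coordinate $i$. Otherwise $M_i$ does not depend on coordinate $j$. Then $z_i$ and $z'_i$ are both optimal, and give the same cost, for every value of coordinate $j$, which proves the claim.

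Hence each $M_j$ has a constant value $O_j$ on $O$, and $O\subseteq\prod O_j$. Replacing coordinate $j$ of a point of $O$ by any element of $O_j$ keeps it in $O$, so $O=\prod O_j$. □

*Proof of Theorem 1(a):* Let $(U,W|S)$ be cs-separated, and fix $x_S$. Define three unions of cells:

- $C$ is the union of those joined by links $\rightleftharpoons$ to a cell meeting $U_A$;
- $T$ is the union of those from which links $\Rightarrow$ lead to a cell meeting $W$;
- $Q=A\setminus(S\cup C)$.

Chains of length zero are allowed. Separation means that $N_A(C)\cap T=\emptyset$, so $W\subseteq T\subseteq Q$.

*1. Supports.* Give $x_A$ the least cost of its extensions to $V$, and apply Lemma 4 with the cells as coordinates. The set $M_B$ is the support of $P(X_B|x_{A\setminus B})$. By (M2), it depends on $x_{B'}$ only if $B\Rightarrow B'$, so the hypothesis holds by the definition of cells. Thus $\pi=P(X_{A\setminus S}|x_S)$ has a product support $\prod_BO_B$.

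Now fix an arbitrary $x_T$ and apply the lemma to the cells outside $T$. None of them has a link $\Rightarrow$ into $T$, so their joint support is described by conditions that do not involve $x_T$. It is therefore $\prod_{B\not\subseteq T}O_B$ for every $x_T$. Mixing over $x_{T\setminus W}$ gives

$$P(X_B\in O_B\,|\,x_W,x_S)=1\quad\text{for all }x_W\text{ and all cells }B\not\subseteq T.\tag{4}$$

*2. The distribution of $X_C$.* Let $B\subseteq C$ and $B'\subseteq Q$ be cells. One of $B\leadsto B'$ and $B'\leadsto B$ fails. By (M1), $X_B$ and $X_{B'}$ are then independent in the classical sense under $\pi$, given the remaining cells. For a strictly positive distribution on a product, the pairwise Markov property implies the global one [11]. So $X_C$ and $X_Q$ are independent under $\pi$, and

$$P(X_C|x_Q,x_S)=P(X_C|x_S)$$

whenever $x_B\in O_B$ for all cells $B\subseteq Q$. By (M1) the left side does not depend on $x_T$, so the equality needs $x_B\in O_B$ only for $B\subseteq Q\setminus T$. Averaging with the help of (4), we obtain $P(X_C|x_W,x_S)=P(X_C|x_S)$.

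*3. Condition (C1).* Put $A^+=A\cup an(U)$ and $D=A^+\setminus A$. Then $U\subseteq C\cup D$, and

$$N_{A^+}(D)=fa(D)\subseteq D\cup U_A\subseteq D\cup C\cup S.$$

By (M1), $P(X_D|x_A)$ depends only on $x_C,x_S$. Together with step 2, this shows that $P(X_{C\cup D}|x_W,x_S)$ does not depend on $x_W$.

*4. Condition (C2).* A cell $B\subseteq Q$ misses $U_A$, so it has no child in $D$. Hence $H_{A^+}(B)=H_A(B)$. This set misses $D$. It also misses $C$, because $\Rightarrow$ implies $\rightleftharpoons$. Apply Lemma 4 in $A^+$ to the cells in $Q$, with $x_C,x_D$ fixed. It shows that the support of $P(X_Q|x_C,x_D,x_S)$ does not depend on $x_C,x_D$. Passing to $W\subseteq Q$ and $U\subseteq C\cup D$ gives (C2). □

## 6 Perfect maps

Fix a cs-connected triple $(U,W|S)$. We construct a conditional probability that has $G$ as an I-map and violates (C1) for this triple. We first work with the variables in $A=an(W\cup S)$.

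A *context* $(A',Y,x)$ consists of an ancestral set $A'\subseteq A$, a set $Y\subseteq A'$ and a configuration $x$ on $A'\setminus Y$. Its *minimizers* are the extensions of $x$ to $A$ of least cost. A cost is *local* if, for each $A'$ and $Y$, the set of restrictions of the minimizers to $Y$ depends only on the coordinates of $x$ in $H_{A'}(Y)\setminus Y$. This is condition (M2).

### 6.1 Switches

The first aim is to make a whole cell behave like a single bit.

**Definition 4** *A switch on a nonempty set $B\subseteq A\setminus S$ consists of finite ranges for the vertices of $A$, a cost, two configurations $y^+,y^-$, and for each $v\in B$ a sign $s_v=\pm1$ that is a function of coordinate $v$, such that:*

*(S1) The cost is local.*

*(S2) Each context has one or two minimizers. If it has two, we call the switch tied. In that case all signs are $+1$ in one minimizer and $-1$ in the other, $B\subseteq Y$, and $ch(B)\cap A\subseteq A'$.*

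*(S3) The configurations $y^\pm$ agree outside $B$, have equal cost, and satisfy $s_v(y^\pm)=\pm1$. Each has least cost among the configurations that agree with it on $W\cup S$.*

If a switch is tied, then $A'[B]=A[B]$ and $B\subseteq Y$. Consequently,

$$H_A(B)\subseteq H_{A'}(Y).\tag{5}$$

**Lemma 5** *Every cell carries a switch.*

*Proof:* Join two vertices of $A\setminus S$ when they lie in a common family $fa(c)$, $c\in A$, and call the resulting connected sets the *moral components*. Joined vertices are linked by $\Rightarrow$ in both directions, so the merging process may begin by forming these components. It suffices to treat a moral component and then a merge.

*1. A moral component $B$.* Take all ranges equal to $\{-1,0,1\}$. Let $s_v(z)=-1$ if $z_v=-1$, and $s_v(z)=1$ otherwise. Let $y^\pm$ be $\pm1$ on $B$, $1$ on $S$, and $0$ elsewhere.

A *pattern* is a vertex $v$ together with a configuration on $fa(v)$ that is nonzero at $v$. It is *good* if it occurs in $y^+$ or $y^-$. Let $\Phi(z)$ be the indicator vector of the patterns occurring in $z$. The map $\Phi$ is injective. Put $d=\Phi(y^+)-\Phi(y^-)$ and $\kappa(z)=\langle\theta,\Phi(z)\rangle$, where:

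- the entries of $\theta$ lie in $(0,1)$ for good patterns and exceed $|A|$ for the others;
- $\langle\theta,d\rangle=0$;
- $\langle\theta,\Phi(z)-\Phi(z')\rangle\ne0$ whenever $\Phi(z)-\Phi(z')$ is not a multiple of $d$.

The first two requirements define a nonempty open subset of a hyperplane, as one sees by giving all good patterns the value $1/2$. The third excludes only finitely many proper subspaces of that hyperplane. So $\theta$ exists, and it can be taken rational.

In any context the minimizers vanish outside $A'$, because setting those coordinates to zero removes their patterns and changes no other. The remaining terms that involve $Y$ come from families meeting $Y$, and these lie in $H_{A'}(Y)$. This proves (S1).

If $z\ne z'$ are minimizers, then, after exchanging them if necessary, $\Phi(z)-\Phi(z')=d$. Each $c\in B\cup(ch(B)\cap A)$ belongs to $B\cup S$, and $y^+,y^-$ have different patterns at $c$. Therefore $z=y^+$ and $z'=y^-$ on $fa(c)$. In particular $z_c\ne0$, so $c\in A'$. Also $z=1$ and $z'=-1$ on $B$. This forces $B\subseteq Y$ and excludes a third minimizer, proving (S2).

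For (S3), let $z$ have least cost among the configurations agreeing with $y^+$ on $W\cup S$. Its cost is less than $|A|$, so all its patterns are good, and it vanishes outside $B\cup S$.

From any $v\in B$ follow a directed path until it first meets $W\cup S$. Its last vertex lies in $B\cup S$, so $z$ is nonzero there. All earlier vertices lie in $B$. A good pattern is nonzero on the parents belonging to $B$, so going backwards we find $z_v\ne0$. Good patterns are also constant on their part in $B$, and $B$ is connected. Hence $z\in\{y^+,y^-\}$, and these two have equal cost. The argument for $y^-$ is the same.

*2. A merge.* Suppose $B_1\Rightarrow B_2\Rightarrow B_1$, and both blocks carry switches. Choose $b_1\in B_1\cap H_A(B_2)$ and $b_2\in B_2\cap H_A(B_1)$. Use pairs of configurations $(z^1,z^2)$, keep the signs of the two switches, and take the cost

$$\kappa_1(z^1)+\kappa_2(z^2)+\varepsilon\big(1-s_{b_1}(z^1)s_{b_2}(z^2)\big),$$

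with $\varepsilon>0$ so small that the last term only breaks ties.

If neither switch is tied, there is one minimizer. If both are tied, the two combinations with equal signs remain. If only the first is tied, it takes the sign that the unique minimizer of the second has at $b_2$, and symmetrically if only the second is tied. This proves (S2).

Which switches are tied can be read from the restrictions of their minimizers to $Y$. When only the first is tied, (5) gives $b_2\in H_{A'}(Y)$. So the sign at $b_2$ comes either from the restriction to $Y$ of the minimizer of $\kappa_2$, or from a permitted coordinate of $x$. The other case is symmetric, and (S1) follows. The pairs $y^\pm=(y_1^\pm,y_2^\pm)$ satisfy (S3). □

### 6.2 Coupling the switches

*Proof of Theorem 1(b):* Take a chain (3), and cut it at the first cell meeting $W$, lowering $m$ if necessary. Then only $B_n$ meets $W$. Choose a separate switch on each $B_t$, with configuration $z^t$, cost $\kappa_t$ and distinguished configurations $y_t^\pm$.

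For $1\le t\le n$ choose $a_t\in B_{t-1}$ and $b_t\in B_t$ as follows.

- If $t>m$, take $b_t\in H_A(B_{t-1})$ and any $a_t$.
- If $t\le m$, take $b_t\in fa(c_t)$ for some $c_t\in ds(B_{t-1})\cap A$, and a descendant $f_t\in W\cup S$ of $c_t$.
- If $t<m$, take also $a_t\in fa(c'_t)$ for some $c'_t\in ds(B_t)\cap A$, and a descendant $g_t\in W\cup S$ of $c'_t$.
- If $t=m$, take any $a_m$ and put $g_m=f_m$.

Put $\sigma_t=s_{a_t}(z^{t-1})s_{b_t}(z^t)$. Let $\sigma_{n+1}$ be the sign of $z^n$ at some fixed vertex of $B_n$.

The variable at $v\in A$ is $(z_v^0,\dots,z_v^n,\alpha_v)$, with $\alpha_v\in\{0,1\}$. Define $P_A$ by (1), with

$$\kappa=\sum_{t=0}^n\kappa_t(z^t)+\sum_{v\in A}\alpha_v+\sum_{t=m+1}^{n+1}\varepsilon^{\,n+2-t}(1-\sigma_t),\qquad h=\prod_{t=1}^m\Big(1+\tfrac12\alpha_{f_t}\alpha_{g_t}\sigma_t\Big).\tag{6}$$

*1. Condition (M2).* For small $\varepsilon>0$, the first two sums are minimized first. The terms with $\sigma_{n+1},\sigma_n,\dots,\sigma_{m+1}$ then break, in this order, any ties in the switches $n,n-1,\dots,m$. Switch $n$ takes the positive sign when tied. A tied switch $t-1$, with $m<t\le n$, takes the sign already determined at $b_t$, and $b_t\in H_{A'}(Y)$ by (5). As in Lemma 5, the cost is therefore local.

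Only switches with index below $m$ can remain tied. Distinct minimizers differ on $Y$, and in every minimizer $\alpha_v=0$ outside $A'\setminus Y$.

*2. Condition (M1).* The distribution of $X_Y$ is obtained by normalizing $h$ on the minimizers. The $t$-th factor of $h$ is constant on them, and cancels, unless $f_t,g_t\in A'$ and one of the switches $t-1,t$ remains tied. By step 1, the set of indices satisfying this condition depends only on the coordinates of $x$ in $H_{A'}(Y)$. It is enough to show that, for such an index,

$$a_t,b_t,f_t,g_t\in N_{A'}(Y).$$

Suppose switch $t-1$ remains tied. Then $a_t\in B_{t-1}\subseteq Y$. The vertex $c_t$ is a descendant of $Y$ and an ancestor of $f_t\in A'$, so $b_t,f_t\in N_{A'}(Y)$. The vertex $g_t\in A'$ equals $f_t$ or is a descendant of $a_t$, so it too lies in $N_{A'}(Y)$. If switch $t$ remains tied, then $t<m$ and the argument is symmetric.

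*3. The dependence.* Let $e^\pm$ be the observation on $W\cup S$ in which all $\alpha_v$ equal $1$ and each $z^t$ agrees with $y_t^\pm$. The two observations coincide on $S$.

By (S2) and (S3), switch $n$ has the unique minimizer $y_n^\pm$. For $t<n$, the cell $B_t$ misses $W\cup S$, so switch $t$ has exactly the minimizers $y_t^+,y_t^-$. Breaking the ties gives the sign $\pm1$ to every switch $t\ge m$.

The signs $\tau_0,\dots,\tau_{m-1}$ of the other switches have weight $\prod_{t=1}^m(1+\frac12\tau_{t-1}\tau_t)$, where $\tau_m=\pm1$. The products $\tau_{t-1}\tau_t$ are thus independent, each with mean $1/2$. Hence $\tau_0$ has mean $\pm2^{-m}$ given $e^\pm$.

*4. Extension to $V$.* Take a directed path $v_0\to\dots\to v_k$ with $v_0\in B_0$, $v_k\in U$ and $v_1,\dots,v_k\notin A$. Give each $v\notin A$ the range $\{-1,1\}$. Keep the cost, and multiply the weight by positive kernels $p_v(x_v|x_{pa(v)})$, $v\notin A$, chosen as follows. The variable $X_{v_1}$ copies $s_{v_0}(z^0)$ with probability $3/4$, each later $X_{v_i}$ copies its predecessor with probability $3/4$, and the other kernels are uniform.

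For an ancestral $A''\subseteq V$ and $Y\subseteq A''$, put $A'=A''\cap A$. Summing out the variables outside $A\cup A''$, children before parents, gives

$$P(x_Y|x_{A''\setminus Y})\ \propto\ P_A(x_{Y\cap A}|x_{A'\setminus Y})\prod_{v\in A''\setminus A}p_v(x_v|x_{pa(v)}).$$

Kernels whose families miss $Y$ cancel, and the other families lie in $N_{A''}(Y)$. No kernel affects the support. So (M1) and (M2) persist, and $G$ is an I-map for $P$.

Given $e^\pm$, the variable $X_{v_k}$ has mean $\pm2^{-m-k}$. If $k=0$, read $s_{v_0}(z^0)$ in its place. Thus (C1) fails for $(U,W|S)$.

*5. All triples together.* Take the product of these conditional probabilities over all cs-connected triples. If there are none, take the uniform distribution on binary variables. By Observation 1, $G$ is an I-map for the result, and no cs-connected triple belongs to its model. By part (a), every cs-separated triple does. □

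## 7 Graphs with logical constraints

Now let $\Omega$ be a subset of the product of the ranges, with every single value possible. The *logical components* are the domains of the minimal impossible partial configurations. An *l-graph* [19] carries a family $\mathcal B$ of *boxes*, sets of at least two vertices that represent these components. L-separation of $(I,J|K)$ then requires in addition that

$$\text{no box contained in }I\cup J\cup K\text{ meets both }I\text{ and }J.\tag{7}$$

Some conditioning events in Definition 1 may now be impossible, so a convention is needed. We take $X_I\perp_{cs}X_J\,|\,X_K$ to mean (C1) and (C2) for all $x\in\Omega$, together with the logical independence that cs-independence entails:

(C0) if $(x_I,x_K)$ and $(x_J,x_K)$ are possible, so is $(x_I,x_J,x_K)$.

Observation 1 remains valid. So does Proposition 1, because (C0) for the premises makes all conditioning events in its proof possible. To obtain (C0) for its conclusion, choose any $x_K$ compatible with $x_S$, and use the last two premises and then the first.

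Call a triple *forced* by an l-graph $G$ if it belongs to $\mathcal M_P$ whenever the logical components are the boxes of $G$ and $G$ is an I-map for $P$.

**Theorem 2** *Under this convention:*

*(a) For every directed acyclic l-graph there are finite variables whose logical components are its boxes, and a conditional probability whose model consists exactly of the cs-separated triples satisfying (7).*

*(b) If no box is contained in $an(U\cup W\cup S)$, then $(U,W|S)$ is forced if and only if it is cs-separated.*

*(c) For general l-graphs, deciding whether a triple is forced is NP-hard.*

*Proof:* (a) Introduce a bit $\beta_v^\Gamma$ at $v$ for each box $\Gamma$ containing $v$. Declare a configuration impossible when, for some $\Gamma$, all the bits $\beta_v^\Gamma$ equal $1$. The logical components are then exactly the boxes.

Let the cost be the number of ones. Given any possible observation, all unobserved bits vanish, so (C1) and (C2) always hold. Condition (C0) holds exactly when (7) does. Take the product with the conditional probability of Theorem 1(b).

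(b) Necessity follows from (a). For sufficiency, note that the variables in $an(U\cup W\cup S)$ are logically independent. By Lemma 2, the induced subgraph is an I-map for them, so Theorem 1(a) applies.

(c) Take a conjunction of clauses with three literals each. Introduce the arrows $u\to r\to c$ and $r'\to w$. For clause $i$, add a vertex for each of its literals, with the arrows

$$c\leftarrow\ell_{i1}\leftarrow\ell_{i2}\leftarrow\ell_{i3}\to r'.$$

Add a box $\{u,w,\ell,\ell'\}$ for each pair $\ell,\ell'$ of complementary occurrences, and let $S=\{r,c,r'\}$. We claim that $(u,w|S)$ is forced if and only if the formula is satisfiable.

If it is satisfiable, let $K$ contain one true literal from each clause. The triples $(u,w|K\cup S)$, $(K,u|S)$ and $(w,K|S)$ have all their paths blocked and satisfy (7). By Proposition 1, $(u,w|S)$ is forced.

Suppose it is unsatisfiable. Take logically independent variables with values $0,1$ and cost $\sum_{v\ne u}x_v$. Let the weight be $2$ when $x_u=x_c=x_w=1$, and $1$ otherwise. A triple $(I,J|K)$ then fails exactly when $u\in I$, both $c$ and $w$ lie in $J\cup K$, and at least one of them lies in $J$. In particular, $(u,w|S)$ fails.

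No failing triple is L-separated in the l-graph. If $c\in J$, the path $u\to r\to c$ is unblocked. If $c\in K$ and $w\in J$, blocking all paths from $u$ to $w$ requires $K$ to contain a literal of every clause. Two of these are complementary, and (7) fails. The product with the bits from (a) therefore has the l-graph as an I-map and violates $(u,w|S)$. □

## 8 The role of the zero-layers

Two neighbouring notions appear in the literature [3, 4]. *Epistemic irrelevance* requires only (C1). *Layer irrelevance* requires (C1) and

$$\circ(x_I|x_J,x_K)=\circ(x_I|x_K)\quad\text{for all }x,\tag{8}$$

where the zero-layers come from the class agreeing with the whole of $P$, rather than with a restriction.

**Theorem 3** *Consider logically independent finite variables.*

*(a) For every directed acyclic graph there is a conditional probability with values in $\{0,1\}$ that satisfies (C1) exactly for the L-separated triples.*

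*(b) If models and I-maps are defined by layer irrelevance, Theorem 1 holds with $H_A(Y)$ replaced by $H^0_A(Y)=fa(Y\cup(ch(Y)\cap A))$ in the definition of cs-separation.*

*Proof:* (a) We use the known representation of recursive equations by a plausibility order [8, 9]. Take a path from $U$ to $W$, not blocked by $S$, with no interior vertex in $W$. List in order its first vertex, its interior vertices entered by backward steps, and its last vertex, as $a_0,\dots,a_k$. None lies in $S$. If there is a collider between $a_{t-1}$ and $a_t$, choose a descendant $f_t\in S$ of it.

For variables with values $0,1$, consider the equations $x_{a_{t-1}}=x_{a_t}x_{f_t}$, omitting $x_{f_t}$ if there is no collider, and $x_v=0$ for all remaining vertices. Order the vertices so that $a_{k-1},\dots,a_0$ come last, in this order. Rank configurations lexicographically by the equations they violate. Given any observation, the unique minimizer solves the equations of the unobserved vertices.

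Let $A$ be ancestral and $a_{t-1}\in Y\subseteq A$, and observe $A\setminus Y$. If $f_t$ exists and lies in $A$, then $a_t,f_t\in N_A(Y)$. If it lies outside $A$, its value is zero. If there is no collider, then either $a_t$ is a parent of $a_{t-1}$, or $t=k$ and $a_k$ is a descendant of $a_{k-1}$. So $a_t$ lies in $N_A(Y)$, or lies outside $A$ and has value zero.

The values on $Y$ are therefore determined by those on $N_A(Y)\setminus Y$, which is (M1). When $W$ is observed and all variables in $S$ are observed to be $1$, we get $X_{a_0}=x_{a_k}$, so (C1) fails for $(U,W|S)$. Conclude by Lemma 3 and Observation 1. If every triple is L-separated, use the cost $\sum_v x_v$.

(b) The cells are now the moral components, and no two distinct cells are linked by $\Rightarrow$.

Let $G$ be an I-map. Then (M1) holds. In an order compatible with the arrows, each vertex is L-separated from the earlier non-parents by its parents. So (8) gives

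$$\circ(x_A)=\sum_{v\in A}\circ(x_v|x_{pa(v)})$$

for every ancestral $A$. This implies (M2) with $H^0$, and steps 1–3 of Section 5 give (C1). No family in $A^+$ meets both $Q$ and $C\cup D$. Hence $\circ(x_{A^+})$ is a function of $(x_Q,x_S)$ plus a function of $(x_{C\cup D},x_S)$. Minimizing over the unwanted coordinates gives (8).

For the construction, we have $m=n$ and need only the switches of part 1 of Lemma 5. The cost of the final product is then a sum of nonnegative terms, one for each $v$, depending on $x_{fa(v)}$ and having minimum zero over $x_v$. For an L-separated triple, every family in $A$ that meets the set $Y$ of Lemma 2 lies in $Y\cup K$. So the cost splits as above, and (8) holds with least costs in place of zero-layers.

Choose all parameters rational, and rescale so that the cost is integer valued, with minimum $0$ and maximum $q$. Add to one variable a coordinate $j\in\{0,\dots,q\}$ of cost $j$. This affects neither (C1) nor the splitting. The cost now takes every value from $0$ to $2q$, so it is the zero-layer function. Thus $G$ is an I-map, all connected triples violate (C1), and all separated triples hold by soundness. □

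**Example 1 (continued)** – Add a vertex $7$ with $6\to7\to3$, and put it in $S$. Now $6\in H_A(4)$, so $\{1\}\leadsto\{4\}\Rightarrow\{6\}$, and $(1,6|S)$ is no longer forced for cs-independence. It is still forced for layer irrelevance, since $6\notin H^0_A(4)$.

## 9 Conclusions

L-separation does not give all the cs-independences that follow from a graph, and some L-separation models are induced by no coherent conditional probability. For logically independent finite variables, cs-separation gives exactly the statements that follow. It can be tested in polynomial time, and every graph is a perfect map for it.

With logical constraints, perfect maps still exist, but no polynomial-time criterion finds all the forced statements unless P = NP. Our construction lets the ranges grow with the graph. We have not determined which further statements are forced when the ranges are fixed, for instance when all variables are binary.
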